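# The cost of a monotone penalty parameter in augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case cost of never letting the penalty parameter of an augmented Lagrangian method recover from a decrease. The task is to reach constraint violation $\epsilon^2$ and scaled stationarity $\epsilon$, or an approximate certificate of local infeasibility, with no constraint qualification. We consider methods that take accurate Newton-type steps of bounded length, keep the scaled multipliers bounded, and change the penalty parameter by at least a fixed factor. Any such method needs $\epsilon^{-7/3}$ steps on an explicit five-variable problem, unless it increases the penalty parameter or changes the multipliers about $1/\epsilon$ times (both up to logarithmic factors). From feasible starting points the exponent $7/3$ is attained. By contrast, a method that steers the parameter in both directions needs $O(\epsilon^{-2})$ evaluations, which is optimal. On problems that satisfy the linear independence constraint qualification uniformly, methods with equally few updates are still forced to drive the parameter down to $O(\epsilon)$.

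**Keywords** Nonconvex optimization · Augmented Lagrangians · Steering methods · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30 · 90C60

## 1 Introduction

An augmented Lagrangian (AL) method decreases $\mu\ell(x,y)+\frac12\|c(x)\|^2$, where $\ell$ is the Lagrangian and $c$ is the constraint function. In the standard methods [2,3,10], the penalty parameter $\mu$ only goes down, and the multiplier $y$ changes only after a subproblem has been solved to some tolerance. Curtis, Jiang, and Robinson [12] adapted the steering rules of [7] so that $\mu$ can be decreased at any step; see also [11]. They left two matters open. They set aside the option of increasing $\mu$, viewing it as a heuristic that must eventually stop. They also had no guarantee that $\mu$ stays away from zero on regular problems.

We show that both matters bear on worst-case complexity. Call a change of $y$, or an increase of $\mu$, a *reset*. Our lower bounds concern methods with bounded steps, bounded $\mu(1+\|y\|)$, geometric decreases of $\mu$, and at most a small multiple of $1/(\epsilon\log^3(1/\epsilon))$ resets. Accuracy means violation $\epsilon^2$ and scaled stationarity $\epsilon$.

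1. Such a method needs $\Omega(\epsilon^{-7/3}/\log^3(1/\epsilon))$ Newton-type steps, even from a feasible point and with exact Hessians (Theorem 4.6). A fixed penalty parameter attains $O(\epsilon^{-7/3})$ from feasible points (Proposition 2.4).
2. Two-way steering takes steps of the same type and needs $O(\epsilon^{-2})$ evaluations from any starting point (Theorem 3.3). No deterministic method has a better order.
3. Under a uniform linear independence constraint qualification (LICQ), a method with few resets must still reach $\mu=O(\epsilon)$. This needs only Cauchy decrease, and it applies to the algorithm of [12] with first-order multipliers and a maximum radius (Corollary 4.7). Gradient-like steps then number $\Omega(\epsilon^{-3})$, and Newton-type steps $\Omega(\epsilon^{-5/3})$.

In the hard problems, the local multiplier repeatedly becomes large. Each peak creates a well in the AL that only a tiny $\mu$ removes. Between the peaks the feasible set is curved, so a tiny $\mu$ forces tiny steps. The obstruction is geometric: it remains even if the method knows the whole problem in advance.

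In Sect. 2 we define the class of methods. Sect. 3 presents and analyzes two-way steering. Sect. 4 proves the lower bounds, and Sect. 5 concludes.

Upper complexity bounds for AL methods can be found in [1,4,6,16,18,19]. Under uniform LICQ, $O(\epsilon^{-2})$ is attained in [18] with a fixed penalty and a multiplier update at every step, so the restriction on resets in item 3 is essential. Without a constraint qualification, $O(\epsilon^{-2})$ bounds for scaled criticality are known for target-following methods [9]; see also [14]. The novelty of item 2 is thus the mechanism, not the exponent. Its shrinking feasibility target comes from [12] and resembles a trust funnel [15]. Nonmonotone penalty parameters were proposed in [5,13]. Our lower bounds use two classical phenomena, the effect of multiplier error on the AL [3] and the Maratos effect [20]. Geometric lower bounds for descent methods appear in [17]. We know of no earlier lower bound that separates a general class of AL methods from the optimal order $\epsilon^{-2}$.

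*Notation* Norms are Euclidean. A subscript $k$ indicates evaluation at the $k$th iterate. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $\epsilon$, and $a\asymp b$ if also $b\lesssim a$.

## 2 A basic augmented Lagrangian framework

Let $X\subseteq\mathbb R^n$ be a closed box with projection operator $P$. We consider
$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X, \tag{2.1}$$
where $c$ takes values in $\mathbb R^m$. Let $g$ be the gradient of $f$ and $J$ the Jacobian of $c$. Define
$$\ell(x,y)=f(x)-y^Tc(x),\qquad v(x)=\tfrac12\|c(x)\|^2,\qquad \mathcal L(x,y,\mu)=\mu\ell(x,y)+v(x).$$

**Assumption 2.1** The functions $f$ and $c$ are twice continuously differentiable. For some $L\ge1$, we have $|f|\le L$ and $\|g\|\le L$ on $X$, and $g$ and $J$ are $L$-Lipschitz on $X$.

Put $\chi(x,d)=\|P[x-d]-x\|$, which is 1-Lipschitz in $d$. For $\epsilon\in(0,1]$, a point $x\in X$ is *$\epsilon$-critical* if one of the following holds:

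- **(C1)** $\|c(x)\|\le\epsilon^2$, and $\chi\big(x,\nabla_x\ell(x,\pi)/(1+\|\pi\|)\big)\le\epsilon$ for some $\pi$;
- **(C2)** $\|c(x)\|>\epsilon^2$, and $\chi(x,J(x)^T\omega)\le\epsilon$ for some unit vector $\omega$ with $\omega^Tc(x)\ge\frac12\|c(x)\|$.

Condition (C1) is a scaled KKT test of the kind used in [9]. The choice $\omega=c/\|c\|$ in (C2) gives the usual test for an infeasible stationary point. Note that
$$\|\omega\|=1,\quad \omega^Tc(x)\ge\tfrac12\|c(x)\|,\quad \chi(x,J^T\omega)<\epsilon\quad\Longrightarrow\quad x\text{ is $\epsilon$-critical}. \tag{2.2}$$
Indeed, if $\|c(x)\|\le\epsilon^2$, then (C1) holds with $\pi$ a large multiple of $-\omega$.

A *run* is a sequence of accepted steps $x_{k+1}=x_k+s_k\in X$, each with parameters $y_k$ and $\mu_k>0$. Rejected steps are not counted in our lower bounds. Write
$$\delta_k=\mathcal L(x_k,y_k,\mu_k)-\mathcal L(x_{k+1},y_k,\mu_k),\qquad F_k=\chi\big(x_k,\nabla_x\mathcal L(x_k,y_k,\mu_k)\big).$$
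Fix constants $\kappa,\gamma\in(0,1)$ and $K\ge1$.

**Assumption 2.2** For all $k$, $\|s_k\|\le K$ and $\mu_k(1+\|y_k\|)\le K$.

Formally, an index $k$ is a *reset* if $y_{k+1}\ne y_k$ or $\mu_{k+1}\notin\{\mu_k\}\cup(0,\gamma\mu_k]$. We distinguish three types of steps.

- **(S1)** *Cauchy decrease:* $\delta_k\ge\kappa F_k\min\{\|s_k\|,F_k\}$.
- **(S2)** *Gradient-like:* (S1) holds and $\|s_k\|\le KF_k$.
- **(S3)** *Newton-type:* $\nabla_x\mathcal L_k^Ts_k\le0$, $\Delta q_k(s_k)\ge0$, and
$$\delta_k\ge\kappa\,\Delta q_k(s)\quad\text{whenever } x_k+s\in X \text{ and } \|s\|\le\|s_k\|.$$

In (S3),
$$\Delta q_k(s)=-\nabla_x\mathcal L_k^Ts-\tfrac12s^T(J_k^TJ_k+H_k)s,$$
where $H_k$ is any linear combination of the Hessians of $f,c_1,\dots,c_m$ at $x_k$. This covers the Newton model, the Gauss–Newton model $H_k=0$, and the model of [12]. A descent step satisfies (S3) if it achieves a fixed fraction of the optimal decrease in a trust region and passes the usual ratio test.

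Our upper bounds use the Gauss–Newton model. For given $x$, $y$, and $\lambda\ge0$, let
$$\psi(s;\mu)=-\mu\nabla_x\ell(x,y)^Ts+\tfrac12\|c\|^2-\tfrac12\|c+Js\|^2-\tfrac\lambda2\|s\|^2 .$$

**Lemma 2.3** *Let $s$ maximize $\psi(\cdot;\mu)$ over $X-x$. Put $r=c+Js$ and $d=\mu\nabla_x\ell(x,y)+J^Tr$. Then, for every $\alpha>0$,*
$$\|Js\|^2+\lambda\|s\|^2\le2\psi(s;\mu)\qquad\text{and}\qquad\chi(x,\alpha d)\le(2+\alpha\lambda)\|s\|. \tag{2.3}$$

*Proof* The first inequality follows by expanding the concave quadratic $\psi$ about its maximizer and using $\psi(0;\mu)=0$. For the second, optimality gives $x+s=P[x+s-\alpha(d+\lambda s)]$, and $P$ is nonexpansive. □

The following is the benchmark for runs without resets.

**Proposition 2.4** *Let Assumption 2.1 hold, let $x_0$ be feasible, and put $\beta=1/(32L)$. Fix $y=0$ and $\mu=\beta\epsilon^3$. Let each step maximize the Gauss–Newton decrease $\Delta q_k$ subject to the bounds and $\|s\|\le\rho:=\beta\epsilon^{4/3}$. Then an $\epsilon$-critical point is reached after at most $512L^2\epsilon^{-7/3}$ steps, all of which satisfy (S3) with $\kappa=\frac12$.*

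*Proof* Let $\lambda\ge0$ be the multiplier of the trust-region constraint. Lemma 2.3 gives $\Delta q(s)\ge\frac12\|Js\|^2+\lambda\rho^2$. Put $B=\epsilon\rho(\mu+\|r\|)$. The actual decrease falls short of $\Delta q(s)$ by at most
$$\tfrac12L\rho^2(\mu+\|r\|)+\tfrac18L^2\rho^4\le B/8 .$$
If $\Delta q(s)\ge B/4$, then (S3) holds and $\mathcal L/\mu$ decreases by at least $\epsilon\rho/8$. Since $\mathcal L/\mu$ starts at $f(x_0)\le L$ and is at least $-L$, it suffices to show that $\Delta q(s)<B/4$ makes $x$ $\epsilon$-critical.

In that case $\lambda\rho<\epsilon(\mu+\|r\|)/4$ and $\|Js\|^2<B/2$. If $\|c\|\le\epsilon^2$, then (2.3) with $\alpha=1/(\mu+\|r\|)$ gives (C1) for $\pi=-r/\mu$.

Otherwise $\|Js\|^2<\frac\beta2\|c\|(2\|c\|+\|Js\|)$, so $\|Js\|\le\|c\|/4$. Then $\omega=r/\|r\|$ satisfies $\omega^Tc\ge\frac12\|c\|$, and (2.3) with $\alpha=1/\|r\|$ gives
$$\chi(x,J^T\omega)\le2\rho+\epsilon/2+\mu L/\|r\|\le\epsilon.$$
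This is (C2). □

## 3 An augmented Lagrangian algorithm with two-way steering

The algorithm maintains a feasibility target $t$ and a curvature estimate $M$. At the current point it sets
$$\tau=\max\{\|c\|,t\},\qquad\lambda=M\tau .$$
Let $s(\mu)$ be the maximizer of $\psi(\cdot;\mu)$ over $X-x$, and let $\Delta(\mu)$ be the maximum value. This subproblem is a strongly convex quadratic program with bounds, and we assume that it is solved exactly.

When the target is violated, $\mu$ is decreased until the step retains a fraction of the progress of the steering step $s(0)$, as in [7,12]. When the target is met, $\mu$ is moved in either direction to bring the predicted decrease into $[t^2,8t^2]$. A step is accepted if
$$\max\big\{\|c(x+s)-c-Js\|,\ \ell(x+s,y)-\ell(x,y)-\nabla_x\ell(x,y)^Ts\big\}\le\tfrac M{32}\|s\|^2. \tag{3.1}$$

**Algorithm 1** Two-way steering

Choose $x_0\in X$, $t_0,M_0>0$, $Y\ge0$, and $\kappa_v\in(0,1)$. Set $(x,y,\mu,t,M)\leftarrow(x_0,0,t_0,t_0,M_0)$ and repeat the following.

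1. If $\|c\|>t$:
   - (a) if $\Delta(0)=0$, return the infeasible stationary point $x$;
   - (b) while $\psi(s(\mu);0)<\kappa_v\Delta(0)$, set $\mu\leftarrow\mu/2$.
2. If $\|c\|\le t$:
   - (a) while $\Delta(\mu)>8t^2$, set $\mu\leftarrow\mu/2$;
   - (b) while $\Delta(\mu)<t^2$ and $\mu<t$, set $\mu\leftarrow\min\{2\mu,t\}$;
   - (c) if $\Delta(\mu)<t^2$ or $\|c+Js(\mu)\|>t/2$, put $\pi=y-(c+Js(\mu))/\mu$. Replace $y$ by the projection of $\pi$ onto the ball of radius $Y$. Set $t\leftarrow t/4$ and $\mu\leftarrow\min\{\mu,t\}$, and start the next iteration.
3. If $s=s(\mu)$ satisfies (3.1), set $x\leftarrow x+s$. Otherwise set $M\leftarrow2M$.

Assumption 2.1 is in force throughout this section. Test (3.1) holds once $M\ge16(1+Y)L$. Hence $M$ is bounded and only $O(1)$ steps are rejected.

### 3.1 Well-posedness

**Lemma 3.1** *All loops terminate. After line 2(b) we have $\Delta(\mu)\le8t^2$, and either $\Delta(\mu)\ge t^2$ or $\mu=t$.*

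*Proof* The step $s(\mu)$ is continuous in $\mu\ge0$, and $\Delta$ is continuous and convex. Hence line 1(b) terminates. So does line 2(a), because $\Delta(0)\le t^2/2$. Line 2(b) terminates because $\mu$ reaches $t$.

By convexity, it remains to show that $\Delta(\mu)<t^2$ implies $\Delta':=\Delta(2\mu)\le8t^2$. Let $s=s(2\mu)$. Direct expansion and (2.3) give
$$t^2>\psi(s/2;\mu)=\tfrac14\Delta'-\tfrac14c^TJs\ge\tfrac14\big(\Delta'-t\sqrt{2\Delta'}\big).$$
Therefore $\Delta'<8t^2$. □

**Lemma 3.2** *Every accepted step satisfies (S3) with $H_k=0$ and $\kappa=\frac12$. Moreover:*

*(i) if $\|c\|>t$, the step decreases $\|c\|$ by at least $\kappa_v\Delta(0)/\|c\|$;*

*(ii) if $\|c\|\le t$, the new point satisfies $\|c\|\le t$, and $\ell(\cdot,y)$ decreases by at least $t/2$.*

*Proof* Put $r=c+Js$ and $e=M\|s\|^2/32$.

In case (i), $\psi(s;0)\ge0$ gives $\|r\|\le\tau$ and $M\|s\|^2\le\tau$. Hence
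$$v(x+s)\le\tfrac12(\|r\|+e)^2\le\tfrac12\|r\|^2+\tfrac\lambda2\|s\|^2\le v(x)-\kappa_v\Delta(0),$$
which implies the claim.

In case (ii), (2.3) gives $M\|s\|^2\le16t$. Thus $\|c(x+s)\|\le\|r\|+e\le t$. Also
$$-\mu\nabla_x\ell^Ts=\Delta(\mu)-\tfrac12\|c\|^2+\tfrac12\|r\|^2+\tfrac\lambda2\|s\|^2\ge\tfrac12t^2+\tfrac12Mt\|s\|^2 .$$
Since $\mu\le t$, the claim follows from (3.1).

In both cases $\mu\le\tau$, $\|r\|\le\tau$, and $e\le\tau/2$. The actual decrease in $\mathcal L$ therefore falls short of $\Delta q(s)$ by at most $\mu e+\|r\|e+e^2/2\le\lambda\|s\|^2/4$. By (2.3), $\Delta q(s)\ge\lambda\|s\|^2$. Finally, $s$ maximizes $\Delta q$ among feasible steps of norm at most $\|s\|$, and $\nabla_x\mathcal L^Ts\le-\Delta q(s)\le0$. □

### 3.2 Worst-case complexity

**Theorem 3.3** *Under Assumption 2.1, Algorithm 1 reaches an $\epsilon$-critical point within $O(\epsilon^{-2})$ iterations, and hence within $O(\epsilon^{-2})$ evaluations of $f$, $c$, $g$, and $J$. The constant depends only on $L$, $\|c(x_0)\|$, and the inputs $t_0,M_0,Y,\kappa_v$.*

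*Proof* We consider iterations before the first $\epsilon$-critical point.

Suppose that line 2(c) reduces the target. With $r=c+Js(\mu)$, Lemma 3.1 and (2.3) give $\mu+\|r\|\ge t/2$ and $\|s(\mu)\|\le4\sqrt{t/M}$. Since $\|y\|\le Y$, we have $(1+Y)\mu(1+\|\pi\|)\ge\mu+\|r\|$. Applying (2.3) with $1/\alpha=\mu(1+\|\pi\|)$ yields
$$\chi\Big(x,\frac{\nabla_x\ell(x,\pi)}{1+\|\pi\|}\Big)\le\big(2+2(1+Y)M\big)\,4\sqrt{t/M}\lesssim\sqrt t .$$
As $\|c\|\le t$ and (C1) fails, $t\gtrsim\epsilon^2$. So every target used is $\gtrsim\epsilon^2$, and there are $O(1+\log(1/\epsilon))$ targets.

For a fixed target, $y$ is fixed, and the condition $\|c\|\le t$ persists once it holds. Lemma 3.2(ii) then allows at most $4(L+Yt_0)/t$ accepted steps. The sum of these bounds over all targets is $O(\epsilon^{-2})$.

Now suppose that $\tau=\|c\|>t$. If $\Delta(0)\le\tau^2/32$, then $\|Js(0)\|\le\tau/4$. Put $r=c+Js(0)$ and $\omega=r/\|r\|$, so that $\|r\|\ge3\tau/4$ and $\omega^Tc\ge\tau/2$. By (2.2) and (2.3),
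$$\epsilon\le\chi(x,J^T\omega)\le(2+2M)\sqrt{2\Delta(0)/(M\tau)} .$$
Thus in every case $\Delta(0)\gtrsim\tau\min\{\tau,\epsilon^2\}\gtrsim\tau\epsilon^2$. By Lemma 3.2(i), each accepted step of this kind decreases $\|c\|$ by $\gtrsim\epsilon^2$. These decreases total at most $\|c(x_0)\|+\sum_{j\ge0}4^{-j}t_0$, which completes the proof. □

The order is optimal. Carmon et al. [8] show that any deterministic algorithm, even with all derivatives, needs $\Omega(\epsilon^{-2})$ evaluations to obtain $\|g\|\le\epsilon$ on functions with Lipschitz gradients, when the dimension is unrestricted. Their hard functions have bounded values and gradients. Append a variable and the constraint that it vanish. For $\epsilon\le\frac12$, (C2) then never holds, and (C1) implies $\|g\|\le2\epsilon$.

## 4 Lower bounds

Throughout this section $\epsilon$ is sufficiently small, and implicit constants depend only on $\kappa$, $\gamma$, and $K$.

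### 4.1 The hard problems

Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle p,q\rangle=\operatorname{Re}(\bar pq)$. For $\sigma\in[40\epsilon,1/20]$ define
$$a(u)=e^{iu/8}(1+\sigma+e^{iu}),\qquad\phi(u)=-\int_0^u\frac{40\epsilon}{|a(\xi)|}\,d\xi,\qquad\vartheta=-\phi(2\pi).$$
Since $|a(u)|^2=\sigma^2+4(1+\sigma)\cos^2(u/2)$, we have
$$\sigma\le|a|\le3,\qquad|a'|\le2,\qquad\epsilon\le\vartheta\asymp\epsilon\log(1/\sigma).$$
Put $Q=\lfloor1/(8\vartheta)\rfloor$. The variables are $x=(u,z,w)\in\mathbb R\times\mathbb C\times\mathbb C$, and the problem is
$$\text{minimize }\operatorname{Re}z\quad\text{subject to}\quad c_1:=a(u)(z-\phi(u))=0,\quad c_2:=w-e^{iu}=0. \tag{4.1}$$
The box $X$ requires $0\le u\le16\pi Q$, and that the real and imaginary parts of $z$ and $w$ lie in $[-3,3]$. The starting point $x_0=(0,0,1)$ is feasible.

On $X$ we have $-1\le\phi\le0$, $|\phi'|\le1$, and $|a\phi''|\le2$. Hence $c$ and its first two derivatives are bounded by an absolute constant. The columns of $J$ for $z$ and $w$ form a square matrix with smallest singular value at least $\sigma$. The bounds on $z$ and $w$ are inactive at feasible points.

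**Lemma 4.1** *No point satisfies (C2). No point with $u\le16\pi Q-1$ satisfies (C1), even if the tolerance $\epsilon^2$ is relaxed to $\epsilon\sigma$.*

*Proof* Suppose that $c\ne0$, and let $d=(0,\phi-z,e^{iu}-w)$. Then $Jd=-c$ and $\|d\|\le\|c\|/\sigma$. If $\omega^Tc\ge\frac12\|c\|$, the components of $J^T\omega$ whose signs are opposite to those of $d$ have norm at least $\sigma/2$. Each corresponding coordinate can move at least 2 in the direction of $d$ without leaving $X$. Hence $\chi(x,J^T\omega)\ge\sigma/2>\epsilon$.

Now suppose that the relaxed (C1) holds with $u\le16\pi Q-1$. Put $\alpha=1/(1+\|\pi\|)$ and $(\omega_1,\omega_2)=\alpha\pi$. Since $|z-\phi|\le\epsilon$ and $|c_2|\le\epsilon$, the bounds on $z$ and $w$ are at distance at least 1. Therefore $|\alpha-\bar a\omega_1|\le\epsilon$ and $|\omega_2|\le\epsilon$. It follows that
$$1=\alpha+\|\omega\|\le(\alpha+\epsilon)(1+1/|a|),$$
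and so $\operatorname{Re}(\bar a\omega_1)\ge\alpha-\epsilon\ge|a|/4-2\epsilon\ge|a|/8$. The $u$-component of $\alpha\nabla_x\ell(x,\pi)$ is
$$\phi'\operatorname{Re}(\bar a\omega_1)-\langle\omega_1,a'(z-\phi)\rangle+\langle\omega_2,ie^{iu}\rangle\le-5\epsilon+2\epsilon+\epsilon .$$
This gives $\chi\ge2\epsilon$, a contradiction. □

The problem that we present to a method is the dilation $Sf(\cdot/S)$, $Sc(\cdot/S)$ on $SX$, with $S=1000K$. It satisfies Assumption 2.1 with $L\lesssim1$ and has the same first derivatives.

A run $(\hat x_k,y_k,\hat\mu_k)$ on the dilated problem corresponds to the run $(\hat x_k/S,y_k,\hat\mu_k/S)$ on (4.1). The value of $\mathcal L$ scales by $S^2$, while $s_k$ and $F_k$ scale by $S$. Thus (S1)–(S3) and the resets are preserved. The conclusions of Lemma 4.1 carry over, since dilation only increases $\|c\|$ and the distances to the bounds. We may therefore study (4.1) and replace Assumption 2.2 by
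$$\|s_k\|\le\rho_0:=1/20,\qquad\mu_k(1+\|y_k\|)\le10^{-3}. \tag{4.2}$$

For the remaining lemmas we fix a run that satisfies (4.2) and reaches $u>16\pi Q-1$. We assume that all of its steps satisfy (S3), or that $\sigma=\rho_0$ and all of its steps satisfy (S1). We write $h_k=u_{k+1}-u_k$.

### 4.2 Wells of the augmented Lagrangian

Write the multiplier as $y=(y^{(1)},y^{(2)})\in\mathbb C^2$ and put $\eta=|y^{(1)}|$. Since $\operatorname{Re}z=\phi+\langle1/\bar a,c_1\rangle$, completing squares gives
$$V(x):=\mathcal L(x,y,\mu)+\tfrac12\mu^2\|y\|^2=\mu\phi(u)-\mu^2W(u)+E(x), \tag{4.3}$$
where
$$W=\frac1{2|a|^2}-\Big\langle y^{(1)},\frac1{\bar a}\Big\rangle,\qquad E=\tfrac12|a|^2|z-z^*|^2+\tfrac12|w-w^*|^2,$$
$$z^*=\phi+\frac\mu a\Big(y^{(1)}-\frac1{\bar a}\Big),\qquad w^*=e^{iu}+\mu y^{(2)} .$$
So $E$ measures the height above the floor of a valley, and the floor dips where $W$ is large.

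Let $k_j$ be the first index with $u_k\ge16\pi j$. *Block* $j$ consists of the steps $k_j\le k<k_{j+1}$, and $D_j$ is the sum of $\delta_k$ over these steps. The run completes blocks $0,\dots,Q-2$.

For $l=0,\dots,7$ and $\rho\in[\sigma,\rho_0]$, block $j$ has the following windows of values of $u$:

- *regular windows* $16\pi j+2\pi l+[\rho_0,3\rho_0]$, for which we set $\rho=\rho_0$;
- *gate windows* $16\pi j+(2l+1)\pi+[\rho,3\rho]$.

On a regular window $|a|\ge1.9$. On a gate window $\rho/2\le|a|\le4\rho$. In either case $(u,z^*,w^*)\in X$ provided that
$$2\mu\eta/\rho+4\mu/\rho^2\le2. \tag{4.4}$$
By (4.2), condition (4.4) always holds for $\rho=\rho_0$.

**Lemma 4.2** *Suppose that $|h_k|\le\rho$ and (4.4) hold throughout block $j$. Then each window of scale $\rho$ contains an iterate of the block with*
$$\min\{E_k,\rho^2\sqrt{E_k}\}\lesssim D_j.$$
*On a regular window this gives $E_k\lesssim D_j$.*

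*Proof* We first show that a step starting in the window satisfies
$$\delta_k\gtrsim\min\{E_k,\ \rho\|s_k\|\sqrt{E_k}\}. \tag{4.5}$$
The distance $d$ from $x_k$ to $(u_k,z^*,w^*)$ is $\lesssim\sqrt{E_k}/\rho$. Under (S3), compare $s_k$ with the step that covers the fraction $\theta=\min\{1,\|s_k\|/d\}$ of this segment. The functions $f$ and $c$ are affine in $(z,w)$ for fixed $u$. Hence the model is exact along the segment and predicts a decrease of at least $\theta E_k$, which gives (4.5).

Under (S1) we have $\rho=\rho_0$. Since $(u_k,z^*,w^*)\in X$, the $z$- and $w$-components of the projected gradient give $F_k\gtrsim\sqrt{E_k}$. Again (4.5) follows.

The block crosses a window of length $2\rho$ with $|h_k|\le\rho$. So the steps starting in the window have total length at least $\rho$. Summing (4.5) over them proves the first claim. The second follows because $E_k\lesssim1$. □

**Lemma 4.3** *Under the hypotheses of Lemma 4.2, if $(y,\mu)$ is constant in block $j$, then*
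$$D_j+\mu\vartheta\gtrsim\min\{\mu^2(\rho^{-2}+\eta/\rho),\ \mu\rho\}. \tag{4.6}$$

*Proof* We have $a(u+2\pi)=e^{i\pi/4}a(u)$. On a regular window, $\arg a$ varies by less than $0.2$. So on one of the eight regular windows $\langle y^{(1)},1/\bar a\rangle\ge0$, and there $W\le1/7$.

On a gate window, $1+\sigma+e^{iu}$ lies in the fourth quadrant, so $\arg a$ varies by at most $\pi/2+1/80$. On one of the eight gate windows, therefore, $a$ stays within an angle $3\pi/8+1/160$ of $-y^{(1)}$ (any window will do if $y^{(1)}=0$). There
$$W\ge\frac1{32\rho^2}+\frac\eta{12\rho}.$$

The values of $\mu^2W$ on these two windows differ by at least $Z/64$, where $Z=\mu^2(\rho^{-2}+\eta/\rho)$. The block has an iterate in the regular window, where $E\ge0$. Within the block $V$ varies by at most $D_j$, and between the two windows $\phi$ varies by at most $8\vartheta$. By (4.3), every iterate of the block in the gate window satisfies
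$$E_k\ge Z/64-8\mu\vartheta-D_j .$$
Thus either $D_j+8\mu\vartheta\ge Z/128$, or Lemma 4.2 gives $D_j\gtrsim\min\{Z,\rho^2\sqrt Z\}$. Since $\rho^2\sqrt Z\ge\mu\rho$, both cases imply (4.6). □

### 4.3 Settled blocks

We divide the steps between consecutive resets into *phases*.

- A *constant phase* is a maximal sequence of steps with the same $(y,\mu)$ and $\mu(1+\|y\|)>\epsilon^4$.
- The remaining steps, for which $\mu_k(1+\|y\|)\le\epsilon^4$, form one *terminal phase*.

A run with $U$ resets has $\lesssim(U+1)\log(1/\epsilon)$ phases. Let $n_0$ be a sufficiently large multiple of $\log(1/\epsilon)$. Block $j$ is *settled* if blocks $j-n_0,\dots,j+1$ all lie in one phase. For such a block, $\mu$ denotes its largest penalty parameter.

**Lemma 4.4** *If block $j$ is settled, then*
$$D_j+D_{j+1}\lesssim\mu\vartheta+\epsilon^4\qquad\text{and}\qquad\mu^2(1+\eta)\lesssim\mu\vartheta+\epsilon^4 .$$

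*Proof* First consider a constant phase. Put
$$\nu=\mu^2(1+\eta),\qquad\xi=\nu+\mu\vartheta+\epsilon^4,\qquad R_i=V(x_{k_i})-\mu\phi(16\pi i).$$
For each block $i$ in the phase,
$$D_i=R_i-R_{i+1}+8\mu\vartheta. \tag{4.7}$$
At $x_{k_i}$ and on regular windows we have $\mu^2|W|\lesssim\nu$. Since $V$ is nonincreasing, (4.3) gives a constant $C$ such that
$$-C\xi\le R_i\le C,\qquad|D_i-R_i+R_{i+1}|\le C\xi,\qquad R_{i+1}\le E_k+C\xi, \tag{4.8}$$
for every iterate $k$ of block $i$ in a regular window.

In a terminal phase, (4.8) holds with $R_i=v(x_{k_i})$ and $\xi=\epsilon^4$. Indeed, $|\ell|\lesssim1+\|y\|$ on $X$ and $\mu_k$ is nonincreasing. Summation by parts then shows that any sum of consecutive $\delta_k$ differs from the corresponding decrease in $v$ by $O(\epsilon^4)$. Also $|E-v|\lesssim\epsilon^4$ on regular windows.

In both cases, Lemma 4.2 and (4.8) give $R_{i+1}\le C'(R_i-R_{i+1})+C'\xi$ for some constant $C'$. Hence $R_{i+1}\le\theta R_i+\xi$ with $\theta=C'/(1+C')<1$. After $O(\log(1/\epsilon))$ blocks of the phase we therefore have
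$$|R_i|\lesssim\xi\qquad\text{and}\qquad D_i\lesssim\xi .$$
This proves the lemma for a terminal phase.

For a constant phase it remains to bound $\nu$. Lemma 4.3 with $\rho=\rho_0$, together with (4.2), gives $\nu\lesssim D_i+\mu\vartheta$. Sum this over $p$ further blocks and use (4.7) to obtain
$$p\nu\le C''(\nu+\epsilon^4)+C''p\mu\vartheta,$$
with $C''$ independent of $p$. Taking $p=\lceil2C''\rceil$ gives $\nu\lesssim\mu\vartheta+\epsilon^4$. □

The next lemma is a quantitative form of the Maratos effect.

**Lemma 4.5** *If the steps satisfy (S3) and block $j$ is settled, then*
$$\sum_{k_j\le k<k_{j+1}}h_k^4\lesssim\mu\vartheta+\epsilon^4 .$$

*Proof* First suppose that the phase is constant. Let $e_k=w_k-e^{iu_k}-\mu y^{(2)}$, and let
$$\tilde e_k=e_k+(w_{k+1}-w_k)-ie^{iu_k}h_k$$
be the linear prediction of $e_{k+1}$. Both $\tilde e_k$ and $e_{k+1}$ are within $2\|s_k\|$ of $e_k$, and
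$$|e_{k+1}-\tilde e_k|\ge1-\cos h_k\ge h_k^2/3. \tag{4.9}$$

For $\theta\in\{0,\frac12\}$, put $e^\theta=e_k+\theta(\tilde e_k-e_k)$. By (S3),
$$\Delta q_k(\theta s_k)=\theta^2\Delta q_k(s_k)-\theta(1-\theta)\nabla_x\mathcal L_k^Ts_k\ge0 .$$
The rows of $H_k$ for $w$ vanish. Hence adding $\omega$ to the $w$-component of $\theta s_k$ increases $\Delta q_k$ by exactly $\frac12|e^\theta|^2-\frac12|e^\theta+\omega|^2$.

Take $\omega$ in the direction of $-e^\theta$, with length $\min\{|e^\theta|,\|s_k\|/2\}$. The resulting step has norm at most $\|s_k\|$. It is feasible, because it moves $w$ toward $e^{iu_k}(1+i\theta h_k)+\mu y^{(2)}$, which lies in the box. Thus (S3) gives
$$\delta_k\gtrsim|e^\theta|\min\{|e^\theta|,\|s_k\|\}\qquad\text{for }\theta\in\{0,\tfrac12\}. \tag{4.10}$$

Call step $k$ *short* if $\|s_k\|<|e_k|$, and *long* otherwise. For a short step, (4.10) gives $\delta_k\gtrsim|e_k|\|s_k\|$, so
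$$h_k^4\lesssim\delta_k\qquad\text{and}\qquad|e_k|^2-|e_{k+1}|^2\lesssim\delta_k .$$
For a long step, $|e^{1/2}|\le2\|s_k\|$. Then (4.10) gives $|e_k|^2+|\tilde e_k|^2\lesssim\delta_k$, and (4.9) gives
$$h_k^4\lesssim\delta_k+|e_{k+1}|^2 .$$

By Lemma 4.2, block $j+1$ contains an index $k'$ with $|e_{k'}|^2\lesssim D_{j+1}$. For a long step $k<k'$, let $k''$ be the next long step before $k'$, or $k'$ itself if there is none. Then
$$|e_{k+1}|^2\lesssim\sum_{k<i<k''}\delta_i+|e_{k''}|^2,$$
and $|e_{k''}|^2\lesssim\delta_{k''}$ unless $k''=k'$. These index ranges are disjoint for different long steps. Summing gives $\sum_{k_j\le k<k'}h_k^4\lesssim D_j+D_{j+1}$, and Lemma 4.4 finishes this case.

In a terminal phase, the shift $\mu_ky^{(2)}$ changes between steps, with total variation at most $\epsilon^4$. The $e_k$ are bounded, so the same argument applies with an additional error of $O(\epsilon^4)$ in the sum. □

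### 4.4 Overall complexity result

**Theorem 4.6** *Given $\kappa,\gamma,K$, there are constants $C$ and $\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ there are two problems, A and B, with $n=5$, $m=4$, and a feasible starting point, that satisfy Assumption 2.1 with $L\le C$. Consider any run from that point which satisfies Assumption 2.2 and reaches an $\epsilon$-critical point after $N$ steps, using at most $1/(C\epsilon\log^3(1/\epsilon))$ resets.*

*(i) On problem A, if the steps satisfy (S3), then*
$$N\ge\frac{\epsilon^{-7/3}}{C\log^3(1/\epsilon)} .$$

*(ii) Problem B satisfies the LICQ at all feasible points. The singular values of its Jacobian are at least $1/20$ on the box, and its derivatives of each order are bounded independently of $\epsilon$. If all steps satisfy (S1), or all satisfy (S3), then $\min_{k<N}\mu_k\le C\epsilon$. Moreover,*
$$N\ge\epsilon^{-3}/C\ \text{ under (S2)},\qquad N\ge\epsilon^{-5/3}/C\ \text{ under (S3)}.$$
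*Part (ii) remains true if the tolerance $\epsilon^2$ in (C1) is relaxed to $\epsilon/20$.*

*Proof* Problems A and B are the dilations of (4.1) with $\sigma=\epsilon\log^2(1/\epsilon)$ and $\sigma=1/20$, respectively. By Lemma 4.1 the run completes $Q-1$ blocks, where $Q\asymp1/\vartheta\gtrsim1/(\epsilon\log(1/\epsilon))$.

With $U$ resets, the number of unsettled blocks is $\lesssim(U+1)\log^2(1/\epsilon)$. So for large $C$ at least $Q/2$ blocks are settled. Let $N_j$ be the number of steps in a settled block $j$, and note that $\sum|h_k|\ge1$ over these steps.

*Problem B.* Here $\vartheta\asymp\epsilon$. Lemma 4.4 gives $\mu\lesssim\epsilon$ and $D_j\lesssim\epsilon^2$.

Under (S2) we have $\|s_k\|^2\lesssim\delta_k$, so the Cauchy–Schwarz inequality gives $N_j\gtrsim\epsilon^{-2}$. Under (S3), Lemma 4.5 and Hölder's inequality give $N_j\gtrsim\epsilon^{-2/3}$. Multiplying by $Q/2\asymp1/\epsilon$ proves (ii).

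*Problem A.* Here $\vartheta\asymp\epsilon\log(1/\epsilon)$, so $\sigma/\vartheta\to\infty$ as $\epsilon\to0$. We claim that, for a large constant $\Gamma$, every settled block satisfies
$$\mu\le\Gamma\vartheta\sigma^2. \tag{4.11}$$

Suppose not. Then $\mu\vartheta\ge\epsilon^4$ and the phase is constant. Lemmas 4.4 and 4.5 give
$$\mu(1+\eta)\lesssim\vartheta,\qquad D_j\lesssim\mu\vartheta,\qquad h_k^4\lesssim\mu\vartheta,$$
with constants independent of $\Gamma$. Put $\rho=\sqrt{\mu/(\Gamma\vartheta)}$. We check the hypotheses of Lemma 4.3.

- We have $\rho\ge\sigma$ because (4.11) fails. Also $\rho\le\rho_0$ for large $\Gamma$, because $\mu\lesssim\vartheta$.
- We have $h_k^4\lesssim\Gamma\vartheta^2\rho^2\le\Gamma(\vartheta/\sigma)^2\rho^4$. So $|h_k|\le\rho$ for small $\epsilon$.
- We have $\mu\eta/\rho\lesssim\vartheta/\sigma$ and $\mu/\rho^2=\Gamma\vartheta$. So (4.4) holds for small $\epsilon$.

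Lemma 4.3 now yields $\mu\vartheta\gtrsim\min\{\Gamma\mu\vartheta,\mu\sigma\}$. This is false if $\Gamma$ is chosen large and then $\epsilon$ small. Hence (4.11) holds.

By (4.11) and Lemma 4.5, $\sum h_k^4\lesssim\vartheta^2\sigma^2$ over each settled block. Hölder's inequality gives $N_j\gtrsim(\vartheta\sigma)^{-2/3}$. Therefore
$$N\gtrsim\vartheta^{-5/3}\sigma^{-2/3}\asymp\epsilon^{-7/3}/\log^3(1/\epsilon).\qquad□$$

**Corollary 4.7** *Consider Algorithm 4 of [12], with its first-order multiplier estimate [12, (3.83)] and a fixed upper bound on the trust-region radius. For suitable $\kappa,\gamma,K$ and all small $\epsilon$, it cannot reach an $\epsilon$-critical point of problem B before it has reduced $\mu$ to $O(\epsilon)$.*

*Proof* The $j$th multiplier update of that algorithm increases $\mu\|y\|$ by at most its feasibility target $t_j$. These targets are summable and $\mu$ is nonincreasing, so Assumption 2.2 holds.

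The successful steps satisfy (S1), by the ratio test and [12, (3.11a) and Lemma 3.5(ii)]. These bound the predicted decrease below by a constant times $F_k\min\{\Theta_k,F_k/(1+\Omega)\}$. Here $\Theta_k\ge\|s_k\|$ is the radius, and $\Omega$ bounds the model Hessians. On problem B, $\Omega$ is bounded by an absolute constant.

Suppose that $\mu\ge\epsilon$ throughout. At the $j$th update, $\|c\|\le t_j$. Moreover, some multiplier has projected Lagrangian gradient of norm at most $T_j/\epsilon$, where $T_j$ is the stationarity target. Both targets decrease at least geometrically. So an $\epsilon$-critical point occurs within $O(\log(1/\epsilon))$ updates, and these updates are the only resets. Theorem 4.6(ii) applies. □

Several comments are in order.

First, Algorithm 1 belongs to the class that we have bounded. From a feasible point it satisfies Assumption 2.2 with $K$ depending only on its inputs, and it satisfies (S3) by Lemma 3.2. Its decreases of $\mu$ are by powers of two, and it changes $y$ only $O(\log(1/\epsilon))$ times. Theorems 3.3 and 4.6 together imply that it increases $\mu$ at least a constant times $1/(\epsilon\log^3(1/\epsilon))$ times on problem A. A preliminary feasibility phase, or a bounded number of increases, is no substitute.

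Second, Corollary 4.7 rules out any positive lower bound on $\mu$ that depends only on the LICQ constant and bounds on the objective and the derivatives. It concerns a family of problems. It does not assert that $\mu_k\to0$ on one fixed regular problem.

Third, the exponent $5/3$ in part (ii) exceeds the exponent $3/2$ that regularized Newton methods attain without constraints [21], although the constraints of problem B are uniformly regular.

## 5 Conclusion

For Newton-type AL methods started at a feasible point, rare resets lead to a worst-case complexity of $\epsilon^{-7/3}$, up to logarithmic factors. Steering the penalty parameter in both directions lowers this to the optimal $\epsilon^{-2}$. Under a uniform LICQ, rare resets still force the penalty parameter down to the order of the stationarity tolerance.

These results have limits. The separation between $7/3$ and $2$ uses the feasibility tolerance $\epsilon^2$, and we do not claim it for equal tolerances. Part (i) of Theorem 4.6 assumes accurate subproblem solutions, so it does not cover loosely truncated steps or second-order corrections. Theorem 3.3 counts evaluations rather than Jacobian-vector products. Finally, we do not know whether frequent first-order multiplier updates can replace increases of $\mu$ when no constraint qualification holds.

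## References

1. Alacaoglu, A., Wright, S.J.: Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. In: Proc. AISTATS (2024)
2. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: Augmented Lagrangian methods under the constant positive linear dependence constraint qualification. Math. Program. **111**, 5–32 (2008)
3. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
4. Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)
5. Birgin, E.G., Martínez, J.M.: Augmented Lagrangian method with nonmonotone penalty parameters for constrained optimization. Comput. Optim. Appl. **51**, 941–965 (2012)
6. Birgin, E.G., Martínez, J.M.: Complexity and performance of an augmented Lagrangian algorithm. Optim. Methods Softw. **35**, 885–920 (2020)
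7. Byrd, R.H., Nocedal, J., Waltz, R.A.: Steering exact penalty methods for nonlinear programming. Optim. Methods Softw. **23**, 197–213 (2008)
8. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
9. Cartis, C., Gould, N.I.M., Toint, P.L.: On the complexity of finding first-order critical points in constrained nonlinear optimization. Math. Program. **144**, 93–106 (2014). Corrigendum: **161**, 611–626 (2017)
10. Conn, A.R., Gould, N.I.M., Toint, P.L.: A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds. SIAM J. Numer. Anal. **28**, 545–572 (1991)
11. Curtis, F.E., Gould, N.I.M., Jiang, H., Robinson, D.P.: Adaptive augmented Lagrangian methods: algorithms and practical numerical experience. Optim. Methods Softw. **31**, 157–186 (2016)
12. Curtis, F.E., Jiang, H., Robinson, D.P.: An adaptive augmented Lagrangian method for large-scale constrained optimization. Math. Program. **152**, 201–245 (2015)
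13. Curtis, F.E., Nocedal, J.: Flexible penalty functions for nonlinear constrained optimization. IMA J. Numer. Anal. **28**, 749–769 (2008)
14. Facchinei, F., Kungurtsev, V., Lampariello, L., Scutari, G.: Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity. Math. Oper. Res. **46**, 595–627 (2021)
15. Gould, N.I.M., Toint, P.L.: Nonlinear programming without a penalty function or a filter. Math. Program. **122**, 155–196 (2010)
16. Grapiglia, G.N., Yuan, Y.: On the complexity of an augmented Lagrangian method for nonconvex optimization. IMA J. Numer. Anal. **41** (2021)
17. Jarre, F.: On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw. **28** (2013)
18. Liu, B., Deng, K., Wang, Z., Wen, Z.: A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847 (2026)
19. Liu, T., O'Neill, M.J.: An adaptive augmented Lagrangian method for deterministic and stochastic nonconvex optimization. arXiv:2608.27676 (2026)
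20. Maratos, N.: Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. thesis, University of London (1978)
21. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
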